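# Finding a Stationary Point of Sparse PCA over the Stiefel Manifold Is CLS-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse PCA is the standard test problem for non-smooth optimization over the Stiefel manifold. Existing methods, centralized or decentralized, are guaranteed to reach an $\epsilon$-stationary point in time polynomial in $1/\epsilon$, whereas ordinary PCA takes time polynomial in $\log(1/\epsilon)$. In this paper, we prove that this gap cannot be closed unless every problem in $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$ is solvable in polynomial time. Finding any first-order $\epsilon$-stationary point of $\ell_1$- or $\ell_{2,1}$-regularized PCA is $\mathsf{CLS}$-hard, even for one principal component, and even though saddle points and maximizers are accepted. For one component and an odd number of features, the problem is $\mathsf{CLS}$-complete. Our proof also establishes the hardness of dual principal component pursuit and of finding KKT points of concave quadratic programs over a box.

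## I. INTRODUCTION

Given $d$ agents holding data matrices $A_i\in\mathbb R^{n\times m_i}$, we consider sparse principal component analysis (PCA) over the Stiefel manifold $\mathcal S_{n,p}:=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}$:
$$
\min_{X\in\mathcal S_{n,p}}\ -\frac12\sum_{i=1}^d\operatorname{tr}(X^\top A_iA_i^\top X)+\mu\,r(X). \tag{1}
$$
Here $\mu>0$, and $r$ is the entrywise $\ell_1$-norm or the $\ell_{2,1}$-norm. The two regularizers coincide when $p=1$. The task is to find a first-order $\epsilon$-stationary point under the following assumption.

**Assumption 1.** The entries of the $A_i$, the parameter $\mu$ and the tolerance $\epsilon$ are rational numbers written in binary. All data are available to the algorithm.

Any lower bound in this setting also applies to decentralized algorithms.

Problem (1) goes back to [2]. It is the main example of Wang and Liu [1], who attribute its difficulty to the simultaneous presence of a non-smooth term and a non-convex constraint. They observe that their smoothing algorithm slows down when the smoothing parameter is small. This raises a basic question: is high accuracy expensive because of the algorithms, or because of problem (1) itself?

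### A. Related Works

Existing complexity results fall into three groups. The first consists of upper bounds. Wang and Liu [1] state an $\mathcal O(\epsilon^{-4})$ bound for decentralized smoothing. Other methods achieve $\mathcal O(\epsilon^{-3})$ iterations [5] or $\mathcal O(\epsilon^{-2})$ iterations [3], [4], [6]. All these bounds are exponential in the number of digits of accuracy.

The second group consists of lower bounds for other tasks. Global optimization is NP-hard for cardinality-constrained PCA [9] and for its continuous relaxation [10], but this says nothing about stationary points. Oracle lower bounds such as [7], [8] use adversarial functions and restrict access to them. They do not apply to a fixed regularizer and an explicit data matrix.

The third group studies stationarity as a total search problem. The class $\mathsf{CLS}$ [11] captures gradient descent on polytopes and equals $\mathsf{PPAD}\cap\mathsf{PLS}$ [12]. It contains simple stochastic games and the P-matrix linear complementarity problem, and it is intractable under cryptographic assumptions [17]. Finding a KKT point is $\mathsf{CLS}$-complete for degree-five polynomials over a box [13], and for quadratics over a box [14] or a simplex [15]. For general smooth functions without constraints, it is $\mathsf{PLS}$-complete [16].

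The closest result is [14], and there are two obstacles to applying it to (1). First, embedding a hard program in one part of the sphere leaves the stationary points elsewhere uncontrolled. Second, eliminating $X$ at a maximizer of (1) leads to the maximization of a *convex* quadratic over a box. The construction in [14] relies on curvature of the opposite sign along the coordinates.

### B. Contributions

We prove that finding an $\epsilon$-stationary point of (1) is $\mathsf{CLS}$-hard, and $\mathsf{CLS}$-complete when $p=1$ and $n$ is odd (Theorem 8). We are not aware of an earlier hardness result for stationary points of sparse PCA.

The proof has two parts. Section III shows that finding a KKT point of a concave quadratic program over a box is $\mathsf{CLS}$-hard. Section IV builds a data matrix for which *every* stationary point on the sphere encodes a solution of a hard instance.

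Several ideas are borrowed. Lemma 3 adapts the two-layer min-max construction of Bernasconi and Castiglioni [18]. Using a $\mathsf{PPAD}$ instance to hide unwanted solutions of a $\mathsf{PLS}$ construction is in the spirit of [12], [19]. Our checkpoints are reminiscent of Bennett's pebbling [20], and simulating backpropagation by quadratic penalties appears in [14].

### C. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $t_+:=\max\{t,0\}$, and $\operatorname{Sign}(\xi):=\partial\|\xi\|_1$. The projector onto a subspace $\mathcal E$ is $P_{\mathcal E}$, and $N_{\mathcal P}(z)$ is the normal cone of $\mathcal P$ at $z$.

A quantity is *moderate* if its magnitude is bounded by a polynomial in the input length. The symbol $\mathrm{poly}$ denotes a moderate bound that is independent of parameters chosen later. All parameters have polynomial bit length.

Every rational positive semidefinite matrix can be written as $F^\top F$, with $F$ rational, in polynomial time. Indeed, take an $LDL^\top$ factorization, write each pivot $a/b$ as $ab/b^2$, and expand $ab$ in binary.

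## II. PRELIMINARIES

This section collects the definitions and known results that we use.

### A. Stationarity Condition

Let $f_i(X):=-\frac12\operatorname{tr}(X^\top A_iA_i^\top X)$, $g_i:=\mu r/d$, and $\operatorname{proj}_X(G):=G-X(X^\top G+G^\top X)/2$.

**Definition 1** ([1]). A point $X$ is *$\epsilon$-stationary* if $\|X^\top X-I_p\|_{\rm F}\le\epsilon$ and there are $Y_i$ with $\|X-Y_i\|_{\rm F}\le\epsilon$ such that
$$
\operatorname{dist}\Big(0,\operatorname{proj}_X\sum_{i=1}^d\big(\nabla f_i(X)+\partial g_i(Y_i)\big)\Big)\le\epsilon .
$$

**Lemma 1.** Let $p=\mu=1$, $\epsilon\le1/2$, and $\sum_iA_iA_i^\top=\theta I-B$. Obtain $x$ from an $\epsilon$-stationary point $X$ by zeroing its entries of modulus at most $\epsilon$. Then there are $\lambda\in\mathbb R$ and $s\in\operatorname{Sign}(x)$ such that
$$
\|(\lambda I-B)x-s\|\le\epsilon',\qquad \big|\|x\|-1\big|\le\epsilon', \tag{2}
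$$
where $\epsilon':=(5n+2\sqrt n\|B\|)\epsilon$.

*Proof.* Let $s$ be the sum of the subgradients in Definition 1. Then $\|s\|_\infty\le1$, and $s_j$ is the sign of $X_j$ whenever $|X_j|>\epsilon$. Moreover, $\|(\lambda I-B)X-s\|\le\epsilon$ for some $\lambda$, which forces $|\lambda|\le\|B\|+4\sqrt n$. Now use $\|x-X\|\le\sqrt n\,\epsilon$. ∎

### B. Search Problems

We rely on four published results.

1. $\mathsf{CLS}=\mathsf{PPAD}\cap\mathsf{PLS}$ [12]. Hence it is $\mathsf{CLS}$-hard, given instances of a $\mathsf{PLS}$-complete and a $\mathsf{PPAD}$-complete problem, to solve at least one of them.

2. ITER is $\mathsf{PLS}$-complete [21], [12]. Given a Boolean circuit $S$ acting on binary integers with $S(0)>0$, it asks for $v$ with $S(v)>v$ and $S(S(v))\le S(v)$.

3. PURE-CIRCUIT is $\mathsf{PPAD}$-complete [22]. Each of $N$ nodes is an output of exactly one gate and must receive a value in $\{0,1,\bot\}$. A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output is Boolean, and both equal the input if it is Boolean.

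4. END-OF-LINE with two known sources is in $\mathsf{PPAD}$ [23]. Here a directed graph with in- and out-degrees at most one is given by circuits, and the task is to find a sink or a third source.

We fix an instance of ITER and an instance of PURE-CIRCUIT. An object *yields a solution* if a solution of one of them can be computed from it in polynomial time.

Two intermediate problems will be needed.

- **BOX:** given rational $Q\succeq0$ and $q$, find $s\in\operatorname{Sign}(Qs+q)$.
- **POLY:** given a nonempty polytope $\mathcal P$ described by rational inequalities, find $z\in\mathcal P$ with $z\in N_{\mathcal P}(z)$.

These are the KKT conditions for maximizing a convex quadratic over a cube and the Euclidean norm over a polytope, respectively.

**Lemma 2.** For each BOX instance there is a computable $\epsilon_0=2^{-\mathrm{poly}}$ with the following property. If $s\in\operatorname{Sign}(\xi)$ and $\|\xi-Qs-q\|\le\epsilon_0$, then an exact solution $s^*$ can be computed in polynomial time from the signs of $\xi$. If also $\|\xi\|_1\ge1/2$, we can ensure $Qs^*+q\ne0$.

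*Proof.* Minimize $\|\xi'-Qs'-q\|_\infty$ under the following constraints. If $\xi_j\ne0$, require $s_j'=\operatorname{sign}\xi_j$ and $s'_j\xi'_j\ge0$. Otherwise, require $\xi_j'=0$ and $|s_j'|\le1$. For the last assertion, add $\sum_j\operatorname{sign}(\xi_j)\xi_j'\ge1/2$. This linear program has polynomial size, so its value is either zero or at least $2^{-\mathrm{poly}}$. ∎

## III. MULTISCALE TECHNIQUE

We will reach BOX by replacing smooth terms with piecewise linear ones. Polynomially many pieces give only inverse-polynomial relative accuracy, so we first construct a hard smooth problem that tolerates such errors.

### A. Layered Potentials

Define the step function $\chi$ by $\chi(t)=0$ for $t\le0$, $\chi(t)=2t^2$ on $[0,\frac12]$, and $\chi(1-t)=1-\chi(t)$. Its derivative is Lipschitz, and $(\chi')^2=8\min\{\chi,1-\chi\}$.

A *network* is a circuit in which each node applies $\chi$ to an affine function of the inputs and earlier nodes. Its output is affine in the inputs and nodes. We require the depth to be bounded by an absolute constant, and the size and coefficients to be moderate. The gradient of a network therefore has a moderate global bound and a moderate Lipschitz constant.

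The quadratic piece of $\chi$ lets networks compute $t_+^2$ and products on moderate ranges. Using $\chi(\sum_jt_j)$ for OR and $1-t$ for NOT, they simulate constant-depth Boolean circuits of unbounded fan-in, with outputs in $[0,1]$.

**Definition 2.** A *layered potential* is a function
$$
\Phi(u_1,\dots,u_K)=\sum_{i=1}^KP^i\phi_i(u_i,\dots,u_K)
$$
on a box with moderate bounds, where $P\ge2$ is moderate and the $\phi_i$ are networks. A point is *$\eta$-KKT* if every coordinate $t$ of every block $u_i$ satisfies two conditions: $\partial_t\Phi\ge-\eta P^i$ unless $t$ is at its upper bound, and $\partial_t\Phi\le\eta P^i$ unless $t$ is at its lower bound.

### B. Hard Saddle Points

The next lemma hides a $\mathsf{PPAD}$ instance in a saddle point with many unstable directions.

**Lemma 3.** One can construct in polynomial time a network $\Gamma$ on $\mathbb R^R\times\mathbb R^R$ such that, with $\eta_0:=1/(200R)$, every $(x,y)$ satisfying
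$$
\|x+\nabla_x\Gamma\|_\infty\le\eta_0,\qquad\|-y+\nabla_y\Gamma\|_\infty\le\eta_0 \tag{3}
$$
yields a solution.

*Proof.* Define $G:\mathbb R^N\to[0,1]^N$ as follows. The output of a NOR gate with inputs $j,k$ is $1-\chi(2\xi_j+2\xi_k-\frac12)$. The outputs of a PURIFY gate with input $j$ are $\chi(5\xi_j-1)$ and $\chi(5\xi_j-3)$.

Call $\xi\in[-0.1,1.1]^N$ *good* if $|\xi_v-G_v(\xi)|\le0.1$ whenever $G_v(\xi)\in\{0,1\}$. A good vector solves PURE-CIRCUIT: decode entries at most $0.1$ as $0$, entries at least $0.9$ as $1$, and the others as $\bot$.

The function $\operatorname{cl}(t):=2\chi(\frac{1+t}4)-2\chi(\frac{1-t}4)$ is nondecreasing, bounded by $2$ in modulus, and equal to $t$ on $[-1,1]$. For each node $v$ and each integer $l$ with $|l|\le L$, take variables $x^{v,l},y^{v,l}\in\mathbb R^N$, so that $R=N^2(2L+1)$. Put $\Theta:=\lceil\sqrt{N(2L+1)}\rceil$ and
$$
e^{v,l}:=\operatorname{cl}(x^{v,l}-y^{v,l}),\qquad D_v:=\sum_l\|e^{v,l}\|^2,
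$$
$$
\xi_v:=\chi(3200D_v-1),\qquad H_v:=\sum_l\langle G(x^{v,l}),e^{v,l}\rangle,
$$
$$
\Gamma:=-\sum_vG_v(\xi)\,\Theta\operatorname{cl}(H_v/\Theta)+\sum_{v,l}l\,\|e^{v,l}\|^2 .
$$
Let $\Delta_v$ be the partial derivative of the first sum with respect to $D_v$. Since $|\Delta_v|=\mathcal O(N\Theta)$, we can choose $L=\mathcal O(N^3)$ such that $|\Delta_v|\le L$ everywhere.

Assume (3), and suppose first that $G_v(\xi)=0$. Then $\nabla_{x^{v,l}}\Gamma+\nabla_{y^{v,l}}\Gamma=0$ for every $l$, so $\|x^{v,l}-y^{v,l}\|_\infty\le2\eta_0$. Hence $D_v\le4R\eta_0^2$ and $\xi_v=0$.

Suppose next that $G_v(\xi)=1$ but $\xi_v<1$. Then $D_v<1/1600$, and $|H_v|<\Theta$ by the Cauchy–Schwarz inequality. Thus all copies of $\operatorname{cl}$ associated with $v$ act as the identity. Choose $l$ with $|l+\Delta_v|\le1$. We have
$$
\nabla_{y^{v,l}}\Gamma=G(x^{v,l})-2(l+\Delta_v)e^{v,l},
$$
so $\|x^{v,l}-G(x^{v,l})\|_\infty\le\eta_0+3/40\le0.1$.

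Consequently, either some $x^{v,l}$ is good, or $\xi$ is good. ∎

### C. Construction of the Potential

The potential below stores checkpoints of the ITER computation. A heavier level records a larger amount of progress, and a lighter level pushes it to do so. Spurious stationary points can only occur where Lemma 3 applies.

**Proposition 4.** One can construct in polynomial time a layered potential and $\eta=1/\mathrm{poly}$ such that every $\eta$-KKT point yields a solution.

*Proof.* **Step 1: a constant-depth form of ITER.** Consider strings $w=(v,j,T,T')\in\{0,1\}^m$, read as integers with $v$ most significant. Call $w$ *valid* if:

- $T$ lists the gate values of $S$ on $v$, and $S(v)>v$;
- $j$ is at most the number of gates, and the first $j$ entries of $T'$ are the gate values of $S$ on $S(v)$.

If $T'$ is incomplete, $\operatorname{Next}(w)$ fills in one more gate and increments $j$. Otherwise, $\operatorname{Next}(w)=(S(v),0,T',T')$. Validity and $\operatorname{Next}$ have constant-depth circuits, and a valid string $w_0$ is known. For valid $w$ we have $\operatorname{Next}(w)>w$, and either $\operatorname{Next}(w)$ is valid or $w$ yields a solution.

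**Step 2: the variables.** Let $K:=2m+1$, $F_1=F_2=1$ and $F_i=F_{i-1}+F_{i-2}$, so that $F_K\ge2^m$. Let $M\ge1$ be a moderate bound on $\|\nabla\Gamma\|_\infty$, and put $\Lambda:=8M$.

The block $u_i$, called *level* $i$, consists of a vector $x_i\in[-2M,2M]^R$ and $R$ *registers* $(a,c)\in[0,5]\times[-1,2]^m$. Write $\hat c_j:=\chi(2c_j-\frac12)$. The *outputs* of a register are $\chi(a-3)$ and $\chi(a-3)\hat c$.

A register is *off* if $a<3$. It is *on*, storing $w\in\{0,1\}^m$, if $a=5$ and $\|c-w\|^2<1/32$. In both cases its outputs are Boolean and locally constant. A level is on if one of its registers is on.

For $0\le i\le K$, let $b_i$ be the string in the first register that is on in the lowest level above $i$ that is on. If there is no such level, let $b_i=w_0$. Level $i$ *accepts* $w$ if $w$ is valid and $w\ge b_i+F_i$. Its *offer* is
$$
o_i:=\operatorname{Next}(b_i)\quad(i\le2),\qquad o_i:=b_{i-3}\quad(i\ge3).
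$$
The strings $b_i,o_i$ and the acceptance predicate $\operatorname{acc}_i$ are computed by constant-depth circuits from the register outputs. We regard them as networks, so they are defined on the whole box.

**Step 3: the potential.** Define
$$
\rho(c,o):=\sum_j\big[(1-o_j)c_j^2+o_j(1-c_j)^2\big],\qquad \omega(c,o):=1-\chi(32\rho(c,o)),
$$
$$
O_i(c):=1-2\omega(c,o_i),\qquad U_i(c):=1-2\operatorname{acc}_i(\hat c)\,\omega(c,\hat c).
$$
For Boolean $o$ we have $\rho(c,o)=\|c-o\|^2$. For any $o\in[0,1]^m$, $\rho(c,o)$ is at least the squared distance from $c$ to $\{0,1\}^m$. Thus, when $b_i$ is Boolean,
$$
U_i=1-2\sum_{w\text{ accepted}}\omega(\cdot,w).
$$
The wells $\omega(\cdot,w)$ have disjoint supports in the interior of $[-1,2]^m$. Moreover,
$$
1-|U_i|\le\|\nabla U_i\|. \tag{4}
$$
Indeed, inside a well put $t=32\|c-w\|^2$ and $\nu=\min\{\chi(t),1-\chi(t)\}\le2t$. Then $1-|U_i|=2\nu$ and $\|\nabla U_i\|^2=4096\,t\nu$. Inequality (4) also holds for $O_i$ when $o_i$ is Boolean.

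Let $\beta(a):=\frac12[(a-1)_+^2-(a-2)_+^2]$, $\alpha(a):=a-\beta(a)$, and
$$
\Psi_i(a,c):=\frac{(1-a)_+^2}{32m}\rho(c,o_i)+\alpha(a)O_i(c)+\beta(a)U_i(c).
$$
Let $\mathbf a_i\in\mathbb R^R$ collect the $a$-coordinates of level $i$, and put $y_i:=\Lambda(\mathbf a_i-\frac32\mathbf 1)$. We set
$$
\Phi:=\sum_iP^i\sum_{(a,c)}(a-2)_+^2U_i(c)+\sum_iP^{i-3}\Big[\sum_{(a,c)}\Psi_i(a,c)+\frac{\|x_i\|^2+2\Gamma(x_i,y_i)}{\Lambda^2}\Big], \tag{5}
$$
where the inner sums run over the registers of level $i$. The $i$-th bracket involves only levels $i-2$ and above, so $\Phi$ is layered. We choose $P$ large and then $1/\eta$ large, both moderate. Fix an $\eta$-KKT point.

**Step 4: each register is off, or is on and stores an accepted string.** We argue downwards from level $K$. Suppose the claim holds above level $i$, so that $b_i$ is Boolean. Take a register of level $i$ with $a\ge3$.

Apart from $P^i(a-2)_+^2U_i(c)$, all terms of (5) together contribute at most $\mathrm{poly}\cdot P^{i-1}$ to its gradient. Either $U_i(c)=1$, or $c$ is interior and $\|\nabla U_i(c)\|\le\mathrm{poly}\cdot(1/P+\eta)$. By (4), $|U_i(c)|\ge1/2$ in both cases. The KKT condition in $a$ excludes $U_i(c)\ge1/2$, and it forces $a=5$ when $U_i(c)\le-1/2$. This proves the claim.

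In particular, all derivatives taken through register outputs vanish at our point.

**Step 5: if level $i$ accepts its offer, then it is on or $(x_i,y_i)$ yields a solution.** Suppose all its registers are off, and fix one. Put $\eta_1:=\eta P^3$ and $\tilde\beta(a):=\beta(a)+P^3(a-2)_+^2$, and drop the index $i$. After division by $P^{i-3}$, the KKT tolerance is $\eta_1$ and the derivatives are
$$
\nabla_c=\frac{(1-a)_+^2}{16m}(c-o)+\alpha\nabla O+\tilde\beta\nabla U,\qquad
\partial_a=\alpha'O+\tilde\beta'U+r_1+r_2 .
$$
Here $r_1$ comes from the first term of $\Psi$, lies in $[-\frac14,0]$, and vanishes for $a\ge1$. The term $r_2=2\partial_y\Gamma/\Lambda$ satisfies $|r_2|\le\frac14$. Also $\alpha',\tilde\beta'\ge0$, $\alpha'+\tilde\beta'\ge1$, and $\nabla O$ is a nonnegative multiple of $c-o$.

If $a\le\frac12$, then $\tilde\beta=0$, and the condition in $c$ gives $\|c-o\|\le\mathrm{poly}\cdot\eta_1$. Hence $O\le-\frac34$ and $\partial_a\le-\frac12$, which is impossible. Therefore $\frac12<a<3$ and $|\partial_a|\le\eta_1$.

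If $\omega(c,o)>0$, then $U=O$ near $c$. The condition in $c$ and (4) give $|O|\ge\frac34$, so $|\partial_a|\ge\frac14$, which is again impossible. Therefore $O=1$ and $\nabla O=0$.

Now $a\le\frac54$ would give $\partial_a\ge\frac14$. Thus $a>\frac54$ and $\tilde\beta\ge\frac1{32}$. As in Step 4, we obtain $1-|U|\le\mathrm{poly}\cdot\eta_1$. If $U$ is near $1$, or if $a\ge2$, then $|\partial_a|\ge\frac12$. Hence $U$ is near $-1$ and $a<2$, which gives
$$
\frac2\Lambda\,|-y+\partial_y\Gamma|=|3-2a+r_2|\le\mathrm{poly}\cdot\eta_1 .
$$
This holds for all $R$ registers. Since $\|\nabla\Gamma\|_\infty\le M$, the KKT condition also forces $x_i$ to be interior, and $\|x_i+\nabla_x\Gamma\|_\infty\le\Lambda^2\eta_1/2$. Thus (3) holds, and Lemma 3 applies.

**Step 6: conclusion.** Suppose that no $b_i$ and no $(x_i,y_i)$ yields a solution. Levels $1$ and $2$ accept their offers by Step 1, so they are on.

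Suppose levels $i-2$ and $i-1$ are on but level $i$ is not. Then $b_{i-1}=b_i$, and
$$
o_i=b_{i-3}\ge b_{i-2}+F_{i-2}\ge b_{i-1}+F_{i-1}+F_{i-2}=b_i+F_i .
$$
So level $i$ accepts its offer, contradicting Step 5. By induction, level $K$ is on. This is impossible, since it would store an $m$-bit integer that is at least $F_K\ge2^m$. ∎

### D. Concave Quadratic Programs

**Proposition 5.** One can construct in polynomial time an instance of BOX with $Q\succ0$, and an instance of POLY, such that every solution of either instance yields a solution. Hence both problems are $\mathsf{CLS}$-hard.

*Proof.* We start from Proposition 4. Since $\sum_{l\le i}P^l\le2P^i$, perturbing every $\nabla\phi_l$ by $\kappa$ changes the tolerance $\eta$ by at most $2\kappa$, provided no dependence on lower blocks is introduced.

**Step 1: removing depth.** Let $\phi_i$ have nodes $h_r=\chi(\ell_r(u,h))$ and output $\ell_0(u,h)$. Make the $h_r\in[-1,2]$ new variables of block $i$, and replace $\phi_i$ by
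$$
\ell_0+\frac L2\sum_r\big(h_r-\chi(\ell_r)\big)^2 .
$$
With $\pi_r:=L(h_r-\chi(\ell_r))$, the derivative in $h_r$ is
$$
\partial_r\ell_0+\pi_r-\sum_{r'}\pi_{r'}\chi'(\ell_{r'})\,\partial_r\ell_{r'} .
$$
At the bounds of $h_r$, we have $\pi_r\ge L$ or $\pi_r\le-L$, respectively. At an $\eta'$-KKT point with $L$ large, backward induction over the constantly many layers therefore shows that every $h_r$ is interior and $|\pi_r|\le\mathrm{poly}$.

It follows that $h$ is within $\mathrm{poly}/L$ of the true node values, and that $-\pi$ satisfies the backpropagation equations up to $\mathrm{poly}\cdot(\eta'+1/L)$. The gradient in $u$ differs from $\nabla\phi_i(u)$ by a bound of the same form. For moderate $L$ and $1/\eta'$, the point $u$ is thus $\eta$-KKT for $\Phi$.

**Step 2: ridge functions.** Expand the squares. Replace each product $h\chi(\ell)$ by $[\bar\chi(\ell+\kappa h)-\bar\chi(\ell)]/\kappa$, where $\bar\chi'=\chi$. This changes its derivatives in $(h,\ell)$ by $\mathcal O(\kappa)$, so $\kappa=1/\mathrm{poly}$ suffices.

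We may now assume that every $\phi_i$ is a sum of terms $\psi(\ell(u))$. Here $\ell$ is affine, and $\psi$ is a univariate piecewise polynomial with $L'$-Lipschitz derivative, for a moderate $L'>0$. We include a term $\psi=0$ for each coordinate of $u_i$.

We use the following interpolation fact. If a convex function has a Lipschitz derivative, the subgradients of its piecewise linear interpolant approximate that derivative to within the Lipschitz constant times the mesh. The interpolant, extended linearly, is an affine function plus a nonnegative combination of absolute values. All meshes below are inverse-polynomial.

**Step 3: POLY.** Write $\psi(t)=[\psi(t)+L't^2/2]-L't^2/2$ and interpolate the bracket. We obtain
$$
\|Zu+c\|_1+h^\top u-\tfrac12u^\top Hu,\qquad H\succ0,
$$
and every KKT point of this function on the box yields a solution.

Introduce variables $t_e$ with $|(Zu+c)_e|\le t_e\le T$, where $T$ exceeds all left-hand sides. Replace the $\ell_1$-norm by $\sum_e(t_e-\kappa't_e^2/2)$, with $\kappa'T$ exponentially small. At a KKT point, $t_e=|(Zu+c)_e|$, and the $e$-th subgradient is merely multiplied by $1-\kappa't_e$. This error is within the tolerance.

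The new objective is a strictly concave quadratic in $z=(u,t)$. Up to a constant, it equals $-\frac12\|F(z-z_0)\|^2$, with $F$ rational and injective. The image of the feasible polytope under $z\mapsto F(z-z_0)$ is the required instance of POLY.

**Step 4: BOX.** Write instead $\psi(t)=L't^2/2-[L't^2/2-\psi(t)]$. Interpolate the bracket on the range of $\ell$ over the box enlarged by $1$.

Remove the constraint $t\in\mathcal I$ on each coordinate of $u_i$, and add the penalty $P^iL''\operatorname{dist}(t,\mathcal I)^2$. The function $t^2-\operatorname{dist}(t,\mathcal I)^2$ is convex, and it is affine on each side of $\mathcal I$. We interpolate it on $\mathcal I$ and keep it unchanged elsewhere. The resulting function has the form
$$
\tfrac12u^\top Hu-h^\top u-\|Zu+c\|_1,\qquad H\succ0 .
$$
Suppose $Hu-h=Z^\top s$ with $s\in\operatorname{Sign}(Zu+c)$. Let $\nu$ be the largest distance of a coordinate from its interval. The equation of that coordinate gives $L''\nu\le\mathrm{poly}\cdot(1+\nu)$, so $\nu\le\mathrm{poly}/L''$ for large $L''$.

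The derivative of the exact penalty belongs to the normal cone of the box at the projection of $u$. For moderate $L''$ and a fine enough mesh, this projection is therefore a KKT point within the required tolerance.

Eliminating $u$ gives BOX with $Q=ZH^{-1}Z^\top$ and $q=ZH^{-1}h+c$. By Lemma 2, we may add $2^{-\mathrm{poly}}I$ to $Q$. ∎

## IV. COMPLEXITY ANALYSIS

We now transfer this hardness to the sphere. We first construct a subspace on whose unit sphere every stationary point of the $\ell_1$-norm is hard to find. It will serve, up to a small perturbation, as the leading eigenspace of the data.

**Proposition 6.** One can construct in polynomial time a rational subspace $\mathcal E\subset\mathbb R^{n_0}$ and a vector $b_0\in\mathcal E$ with the following property. A pair $(\xi,s)$ with $s\in\operatorname{Sign}(\xi)$ yields a solution if
$$
\xi=P_{\mathcal E}s\ne0\qquad\text{or}\qquad\xi=P_{\mathcal E}s+b_0 . \tag{6}
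$$

*Proof.* **Step 1: preparation.** Take the instances of Proposition 5. Write $Q=ZZ^\top$ and $q=Zh_0$. Multiplying $Z$ and $h_0$ by a common small factor preserves the solutions. After doing so, we can find rational $h_1,\dots,h_k$ with
$$
Z^\top Z+2\sum_{l=0}^kh_lh_l^\top=I .
$$
Scale $\mathcal P$ into $[-1,1]^N$, where $N$ now denotes its ambient dimension. Write it as an intersection of slabs $\alpha_e\le\langle k_e,\zeta\rangle\le\beta_e$ with $\|k_e\|\le1$. Any sufficiently wide slab is redundant. For each slab, add a redundant one with the same normal and the opposite midpoint. Then add redundant slabs with midpoint zero so that
$$
\sum_e(\alpha_e+\beta_e)k_e=0,\qquad\sum_ek_ek_e^\top=\gamma I,
$$
where $\gamma$ and $\sum_e\|k_e\|$ are moderate.

**Step 2: the subspace.** The variables are $u=(z,t,w)$, where $z,t\in\mathbb R^N$ and $w=(w^1,\dots,w^N)$. Put $a:=\delta\langle c,w\rangle$. The vector $c$ is specified in Step 5, and $\delta=2^{-\mathrm{poly}}$ is chosen last. For all $j,l,e$, take the following weighted linear forms in $u$.

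| Group | Forms | Weight |
|---|---|---|
| (i) | entries of $Zw^j$, and $t_j\pm\langle h_l,w^j\rangle$ | $1$, except $2$ for $t_j+\langle h_0,w^j\rangle$ |
| (ii) | $t_j$ and $z_j+t_j\pm2a$ | $J$ |
| (iii) | $z_j-t_j\pm2a$ | $1$ |
| (iv) | $z_j\pm a$ | $J'$ |
| (v) | $\langle k_e,z\rangle-\alpha_ea$ and $\langle k_e,z\rangle-\beta_ea$ | $1$ |

A form $\ell$ of integer weight $J_\ell$ contributes $J_\ell^2$ rows $\ell/J_\ell$ to a matrix $V$. Then $\|Vu\|_1=\sum_\ell J_\ell|\ell(u)|$. By Step 1, the cross terms cancel in
$$
\|Vu\|^2=\sum_\ell\ell(u)^2=\|w\|^2+\gamma_1\|t\|^2+\gamma_2\|z\|^2+\gamma_3a^2 .
$$
The positive numbers $\gamma_i$ are independent of $J,J',c,\delta$, and $\gamma_1,\gamma_2$ are moderate. Let $n_1$ be the number of forms in group (i), and put $R_0:=2\sqrt{n_1}+1$. Choose moderate integers
$$
J>\gamma_1R_0+2n_1+2,\qquad J'>\gamma_2(R_0+1)+J+1+\sum_e\|k_e\| .
$$
Let $\mathcal E$ be the range of $V$, and define $b_0\in\mathcal E$ by $V^\top b_0=4J\nabla t_1$. Condition (6) gives $\xi=Vu$ and
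$$
V^\top Vu=\sum_\ell J_\ell\sigma_\ell\nabla\ell+4\tau J\nabla t_1,\qquad\sigma_\ell\in\operatorname{Sign}(\ell(u)), \tag{7}
$$
where $\tau=1$, or else $\tau=0$ and $u\ne0$.

Let $V_0$ be the matrix of the forms (i) at $t=0$, so that $V_0^\top V_0=I$. For small $\delta$, the $w$-part of (7) gives $\|w\|\le R_0$, and then
$$
w=V_0^\top(J_\ell\sigma_\ell)_{\ell\in\text{(i)}}+e_w,\qquad\|e_w\|\le2^{\mathrm{poly}}\delta . \tag{8}
$$

**Step 3: some $|t_j|$ exceeds $R_0$.** All forms $t_j\pm\langle h_l,w^j\rangle$ then have the same sign $\varsigma$. By (8),
$$
w^j=Z^\top\sigma+\varsigma h_0+e_w^j,\qquad\sigma\in\operatorname{Sign}(Zw^j).
$$
Lemma 2 applies to $(\varsigma Zw^j,\varsigma\sigma)$ and solves BOX. From now on, assume $\|t\|_\infty\le R_0$.

**Step 4: $\tau=0$, $t=0$ and $\|z\|_\infty\le|a|$.** Let $\sigma_j,\sigma_j^+,\sigma_j^-$ be the multipliers of group (ii). The $t_j$-equation and the choice of $J$ give
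$$
\big|\sigma_j+\sigma_j^++\sigma_j^-+4\tau\mathbf 1_{\{j=1\}}\big|<1 .
$$
Hence $\tau=0$ and $|\sigma_j^++\sigma_j^-|<2$. The latter implies $|z_j+t_j|\le2|a|$, so $|z_j|\le R_0+1$.

If $|z_j|>|a|$, group (iv) contributes $\pm2J'$ to the $z_j$-equation, which the other terms cannot balance. Thus $|z_j|\le|a|$.

If $t_j>0$, then $\sigma_j=1$ and $\sigma_j^++\sigma_j^-<0$. This forces $z_j+t_j+2|a|\le0$, contradicting $|z_j|\le|a|$. The case $t_j<0$ is symmetric.

**Step 5: $a\ne0$.** If $w=0$, then Step 4 gives $u=0$, which is excluded. Taking the inner product of (8) with $w$ gives
$$
\|w\|^2\ge\|V_0w\|_1-\|e_w\|\|w\|\ge(1-\|e_w\|)\|w\|,
$$
so $\|w\|\ge1/2$.

Project (8) onto the common kernel of the rows of $V_0$ that vanish at $w$. This removes all multipliers other than $\pm1$. Hence $w$ is within $\|e_w\|$ of a nonzero rational vector $w^*$ that is determined by the signs of $V_0w$.

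All such vectors have polynomial bit length, independently of $c$ and $\delta$. Their nonzero entries therefore have moduli in $[1/D,R_0]$ for some $D=2^{\mathrm{poly}}$. Choose $c_l:=\lceil4DR_0\rceil^l$. The last nonzero entry of $w^*$ dominates in $\langle c,w^*\rangle$, so $|\langle c,w^*\rangle|\ge2$. Thus $a\ne0$ for small $\delta$. Replacing $u$ by $-u$ if necessary, we assume $a>0$.

**Step 6: $\zeta:=z/a$ solves POLY.** By Step 4, the two forms in each pair $z_j+t_j\pm2a$ and $z_j-t_j\pm2a$ have strictly opposite signs. Their contributions to the $z$-equation cancel. What remains is $\gamma_2a\zeta\in\partial\Pi(\zeta)$, where
$$
\Pi(\zeta):=J'\sum_j\big(|\zeta_j-1|+|\zeta_j+1|\big)+\sum_e\big(|\langle k_e,\zeta\rangle-\alpha_e|+|\langle k_e,\zeta\rangle-\beta_e|\big).
$$
This convex function is independent of $\delta$, and its set of minimizers is $\mathcal P$. The $\ell_\infty$-distance from $0$ to $\partial\Pi(\zeta)$ is the value of a linear program of polynomial size, so it is at least $2^{-\mathrm{poly}}$ outside $\mathcal P$.

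Since $\|\gamma_2a\zeta\|\le2^{\mathrm{poly}}\delta$, we get $\zeta\in\mathcal P$. Finally, $\partial\Pi(\zeta)\subset N_{\mathcal P}(\zeta)$, because $\Pi$ is constant on $\mathcal P$. ∎

A large quadratic penalty confines the minimizers to a neighborhood of $\mathcal E$, but it creates stationary points near the remaining eigenvectors. The next proposition attaches a hard instance to each of them.

**Proposition 7.** There are a symmetric matrix $B$ with $\|B\|\le2^{\mathrm{poly}}$ and a number $\epsilon'=2^{-\mathrm{poly}}$ such that every $x$ satisfying (2), for some $\lambda$ and $s\in\operatorname{Sign}(x)$, yields a solution. The matrix can be computed to $k$ bits in time polynomial in $k$ and the input length. Its order $n$ can be given either parity.

*Proof.* **Step 1: five blocks.** Scale the BOX instance so that the spectrum of $Q$ lies in $[1,\kappa]$, where $\kappa\ge2$. Any symmetric $Y$ with spectrum in $[0,1]$ is the leading block of the projector onto the range of
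$$
\begin{bmatrix}Y^{1/2}\\(I-Y)^{1/2}\end{bmatrix}.
$$
By an affine change of spectrum, we obtain symmetric matrices $R_1,\dots,R_4$ such that:

- $R_1=R_3$ has eigenvalues $1$ and $\kappa$, and leading block $Q$;
- $R_2=R_4$ has eigenvalues $\kappa/(\kappa-1)$ and $-\kappa$, and leading block $Q/\kappa$.

Split $\mathbb R^n$ into coordinate blocks $0,\dots,4$. Block $0$ is the space $\mathbb R^{n_0}\supset\mathcal E$, and block $j\ge1$ has the order of $R_j$. Appending a zero row to $V$ changes the parity of $n$.

Let $q_j:=q$ for $j=1,3$ and $q_j:=q/\kappa$ for $j=2,4$. Let $R_j^{12}$ be the upper right block of $R_j$, and define $b_j$ by
$$
R_jb_j=\begin{bmatrix}q_j-R_j^{12}\mathbf 1\\(\kappa\sqrt n+1)\mathbf 1\end{bmatrix}.
$$
Suppose that
$$
s\in\operatorname{Sign}(\xi),\qquad\|\xi-R_j(s+b_j)\|\le\min\{\epsilon_0/\kappa,\tfrac12\}. \tag{9}
$$
Then the second half of $\xi$ is positive, so the second half of $s$ is $\mathbf 1$. Lemma 2 applied to the first halves shows that (9) yields a solution.

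For large $T$, put $T':=(1-1/\kappa)T$. Define a block diagonal matrix $D$ by
$$
D_0=T(I-P_{\mathcal E}),\qquad D_1=D_3=TI-TR_1^{-1},\qquad D_2=D_4=T'I-TR_2^{-1}.
$$
Blocks $0,2,4$ have eigenvalues $0$ and $T$. Blocks $1,3$ have eigenvalues $0$ and $T'$.

**Step 2: coupling.** Take an orthonormal basis $v_1,\dots,v_k$ of $\mathcal E^\perp\subset\mathbb R^n$ consisting of eigenvectors of $D$, each supported in one block and independent of $T$. Assign to each $v_l$ a target subspace and a vector $b(v_l)$ in it:

- If its eigenvalue is $0$, the target is $\mathcal E$ and $b(v_l)=b_0$.
- Otherwise, the target is the next block $j$ in the pattern $0\to1\to2\to3\to4\to1$, and $b(v_l)=b_j$.

Define
$$
C:=\sum_l\big(b(v_l)v_l^\top+v_lb(v_l)^\top\big),\qquad S:=\Delta\sum_ll\,v_lv_l^\top,\qquad B:=D+S+C .
$$
Every $v_l$ is orthogonal to $\mathcal E$, and the pattern has no cycle of length two. Therefore $P_{\mathcal E}CP_{\mathcal E}=0$, and the projection of $Cv_l$ onto the target of $v_l$ is exactly $b(v_l)$.

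The number $M_0:=\sqrt n+1+2\|C\|$ is independent of $\Delta$ and $T$. Below, $o(1)$ denotes an error that can be made smaller than any prescribed $2^{-\mathrm{poly}}$ by choosing $\Delta$, then $T$, then $1/\epsilon'$, each of size $2^{\mathrm{poly}}$.

**Step 3: localization.** By (2), $\|(\lambda I-D-S)x\|\le M_0$. The matrix $D+S$ vanishes on $\mathcal E$, and its other eigenvalues are simple. Distinct eigenvalues are at least $\Delta$ apart. Hence $\lambda$ is within $2M_0$ of an eigenvalue, and $x$ is within $2M_0/\Delta$ of its eigenspace. Write $x^j,s^j$ for the blocks of $x,s$. There are three cases.

*The eigenspace is $\mathcal E$.* Projecting (2) onto $\mathcal E$ gives $\lambda P_{\mathcal E}x=P_{\mathcal E}s+o(1)$. Taking the inner product with $x$ gives $\lambda=\|x\|_1+o(1)\ge1-o(1)$. Thus $\xi:=\lambda x^0$ satisfies $\xi=P_{\mathcal E}s^0+o(1)$ and $\|\xi\|_1\ge1/2$. Lemma 2 and Proposition 6 yield a solution.

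In the other two cases we may assume $x=v_l+o(1)$, after negating $(x,s)$ if necessary.

*The vector $v_l$ satisfies $Dv_l=0$.* Then $0<\lambda\le2k\Delta$, and projecting (2) onto $\mathcal E$ gives $\lambda P_{\mathcal E}x=P_{\mathcal E}s+b_0+o(1)$. Also $\|x^0-P_{\mathcal E}x\|\le2M_0/T$. Hence $\lambda x^0=P_{\mathcal E}s^0+b_0+o(1)$. Again Lemma 2 and Proposition 6 apply.

*The vector $v_l$ satisfies $Dv_l=\nu v_l$ with $\nu\in\{T,T'\}$.* Let block $j$ be its target. By construction, $\nu I-D_j=TR_j^{-1}$. Since $|\lambda-\nu|+\|S\|\le3k\Delta$ and $\|R_j\|\le\kappa$, we get $\|x^j\|\le2\kappa M_0/T$. Block $j$ of (2) now reads
$$
TR_j^{-1}x^j=s^j+b_j+o(1).
$$
Thus $\xi:=Tx^j$ satisfies (9).

The decoder tries every block with both signs and verifies its answer. Finally, computing $B$ requires only rational linear algebra, Gram–Schmidt orthonormalization, and square roots of rational positive semidefinite matrices. These can be approximated in the stated time. ∎

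We can now prove the main result.

**Theorem 8.** Under Assumption 1, finding an $\epsilon$-stationary point of problem (1) is $\mathsf{CLS}$-hard for both regularizers. This holds for every fixed $d\ge1$, even when $p=\mu=1$. When $p=1$, the problem belongs to $\mathsf{PLS}$. When $p=1$ and $n$ is odd, it is $\mathsf{CLS}$-complete.

*Proof.* **Hardness.** Let $\hat B$ be a rational symmetric matrix with $\|\hat B-B\|\le\epsilon'/4$, where $B$ and $\epsilon'$ come from Proposition 7. Choose a rational $\theta\ge\|\hat B\|$ and factor $\theta I-\hat B=AA^\top$ over the rationals. Distribute the columns of $A$ among the agents in any way. By Lemma 1, for $\epsilon=2^{-\mathrm{poly}}$ every $\epsilon$-stationary point gives a vector satisfying (2) for $B$. It therefore yields a solution.

**Membership in $\mathsf{PLS}$.** Following [1], let $h$ be the objective with $\mu\|\cdot\|_1$ replaced by its Moreau envelope with parameter $\epsilon/(\mu n)$. Put $v(x):=\operatorname{proj}_x\nabla h(x)$. Taking every $Y_i$ to be the proximal point shows that a unit vector with $\|v(x)\|\le\epsilon/2$ is $\epsilon$-stationary. So is any rational point within $2^{-\mathrm{poly}}$ of it.

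The gradient $\nabla h$ is $2^{\mathrm{poly}}$-Lipschitz. If $\|v(x)\|>\epsilon/2$, a short step along $-v(x)$ followed by normalization decreases $h$ by at least $2^{-\mathrm{poly}}$. Rounding points and values to a sufficiently fine grid gives a $\mathsf{PLS}$ instance.

**Membership in $\mathsf{PPAD}$ for odd $n$.** We use the hairy ball argument of [23]. Let $\alpha(x)$ be the projection of $2-\|x\|$ onto $[-1,1]$. On $[-4,4]^n$, define
$$
G(x):=\alpha(x)\,x+(1-|\alpha(x)|)\,v(x/\|x\|).
$$
Then $G(x)=x$ on the unit ball, and $G(x)=-x$ near the boundary. The two summands are orthogonal. Hence an approximate zero of $G$ away from the origin gives an approximate zero of $v$.

Interpolate $G$ on a Kuhn triangulation of mesh $2^{-\mathrm{poly}}$, using rational approximations of its values. After the usual lexicographic perturbation, the preimage of a fixed ray is a union of paths and cycles. Their pivots and orientations are computable locally in polynomial time [24].

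The endpoints of the paths are one point on the boundary of the cube and the zeros of the interpolant. Orient the paths so that the boundary point is a source. A zero is then a sink exactly when its Jacobian determinant has the sign of $\det(-I_n)=-1$. The zero at the origin is therefore a second known source. Any further endpoint gives an $\epsilon$-stationary point, so result 4 of Section II-B applies. ∎

**Corollary 9.** Unless every problem in $\mathsf{CLS}$ is solvable in polynomial time, no algorithm finds an $\epsilon$-stationary point of (1) in time polynomial in the data length and $\log(1/\epsilon)$. The same holds for dual principal component pursuit, $\min_{\|x\|=1}\|Ux\|_1$, whose stationarity problem is also $\mathsf{CLS}$-hard.

*Proof.* The first assertion follows from Theorem 8. For the second, let the columns of $U$ approximate an orthonormal basis of $\mathcal E$ to accuracy $2^{-\mathrm{poly}}$. Apply Definition 1 with $d=1$, $f_1=0$ and $g_1=\|U\cdot\|_1$.

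For $\epsilon=2^{-\mathrm{poly}}$, we get $s\in\operatorname{Sign}(UY_1)$ with $U^\top s=\lambda X+o(1)$ and $\lambda=\|UY_1\|_1+o(1)\ge1-o(1)$. Obtain $x$ from $UX$ by zeroing its entries of modulus at most $2\epsilon$. Then $s\in\operatorname{Sign}(x)$, $\lambda x=P_{\mathcal E}s+o(1)$, and $\|\lambda x\|_1\ge1/2$. Lemma 2 and Proposition 6 yield a solution. ∎

## V. CONCLUSIONS

This paper determines why high-accuracy sparse PCA has resisted efficient algorithms. Adding the $\ell_1$-norm to an eigenvalue problem makes the search for any stationary point $\mathsf{CLS}$-hard. Unless that class is tractable, no smoothing schedule, splitting scheme or second-order method can achieve a worst-case running time polynomial in the data length and $\log(1/\epsilon)$.

The result concerns the worst case. Our instances have an exponentially large ratio between the size of the data and $\epsilon$, as the known upper bounds require. Two questions remain open: hardness for each fixed $p\ge2$, and membership in $\mathsf{PPAD}$ when $n$ is even.
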